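# Domain Adaptation: Simpler Proofs of the Discrepancy Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the guarantee of Mansour, Mohri and Rostamizadeh (2009) for regularization-based algorithms in domain adaptation. Their theorem bounds the pointwise difference in loss between the hypotheses learned on the source and target samples in terms of the empirical discrepancy. Earlier proofs establish an inequality for each of the two optimization problems and add them. We show that the problem with the larger optimal value suffices. The resulting proof uses optimality, convexity and the discrepancy once each, needs no gradients or subgradients, and gives the original constant, which is optimal. We also recover their two extensions for the square loss and derive their generalization bound from a single chain of inequalities.

## 1 Introduction

Most learning guarantees concern a hypothesis that is tested on the distribution it was trained on. In *domain adaptation*, the labeled data come from a source distribution, while performance is measured on a different target distribution. The theory seeks to quantify the cost of this mismatch.

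Ben-David et al. (2007) analyzed the problem for classification. Mansour et al. (2009) extended the analysis to general losses by means of the *discrepancy distance*. They gave a generalization bound, and a pointwise guarantee for kernel-based regularization algorithms. Their discrepancy minimization algorithms rest on the pointwise guarantee, and we regard it as their main theorem.

Their proof uses Bregman divergences, following the stability analyses of Bousquet and Elisseeff (2002) and Cortes et al. (2008). It is written for differentiable losses; for the general case, a longer argument is mentioned but not given. Cortes and Mohri (2011) later gave guarantees covering non-differentiable convex losses. The shortest published argument that we know is that of Cortes et al. (2019), which combines the first-order optimality conditions of the two problems with two subgradient inequalities. A folklore variant applies strong convexity at each of the two minimizers and adds the results.

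This paper shows that half of this argument can be dropped at no cost in the constant. Of the two objectives, take the one with the larger minimum. The minimizer of the other objective is suboptimal for it by at most the discrepancy, and strong convexity then places the two minimizers close together.

The ingredients are standard. The passage from suboptimality to distance is the textbook quadratic growth argument (Shalev-Shwartz & Ben-David, 2014, Lemma 13.5), which we carry out in full. Growth conditions have long been used to study perturbed minimizers (Attouch & Wets, 1988). Ordering two optimal values is also a familiar device; Huang and Wang (2023, proof of Lemma 5.1), for example, use it to compare suboptimality gaps. Our contribution is the observation that this ordering makes the second optimality argument unnecessary.

Section 2 fixes the notation. Section 3 proves the generalization bound (Theorem 1) and the main theorem (Theorem 2), and compares the proof of the latter with its predecessors. Appendix A treats the square loss. No proof relies on a result from the works cited.

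## 2 Preliminaries

### 2.1 Learning Set-Up

Let $X$ be the input space, $Y\subseteq\mathbb R$ the label set, and $H$ a set of real-valued hypotheses on $X$. The source and target distributions are $Q$ and $P$. Their labeling functions are $f_Q,f_P\colon X\to Y$, and their empirical distributions are $\widehat Q$ and $\widehat P$. Any two finitely supported distributions may serve as $\widehat Q$ and $\widehat P$, so reweighted samples are included.

For a non-negative loss $L$ and a distribution $D$, write
$$\mathcal L_D(g,g')=\mathbb E_{x\sim D}\big[L(g(x),g'(x))\big].$$
All such expectations are assumed finite.

**Definition 1 (Discrepancy Distance; Mansour et al., 2009).** For distributions $D$ and $D'$ on $X$,
$$\mathrm{disc}_L(D,D')=\sup_{g,g'\in H}\big|\mathcal L_D(g,g')-\mathcal L_{D'}(g,g')\big|.$$

The bounds below are trivial when the discrepancy is infinite, so we assume in the proofs that it is finite.

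**Definition 2 (Admissible Loss).** The loss $L$ is *$\sigma$-admissible* if, for all $g,g'\in H$, $x\in X$ and $y\in Y$,
$$|L(g(x),y)-L(g'(x),y)|\le\sigma\,|g(x)-g'(x)|.$$

### 2.2 Regularization-Based Algorithms

Let $K$ be a positive definite symmetric kernel with $K(x,x)\le\kappa^2$ for all $x$. When discussing algorithms, we take $H$ to be the reproducing kernel Hilbert space of $K$ or, more generally, any convex subset of it. We also take $L$ to be convex in its first argument, as is assumed throughout Section 4.2 of Mansour et al. (2009). For $\lambda>0$, the source and target objectives are
$$F_{\widehat Q}(g)=\mathcal L_{\widehat Q}(g,f_Q)+\lambda\|g\|_K^2,\qquad F_{\widehat P}(g)=\mathcal L_{\widehat P}(g,f_P)+\lambda\|g\|_K^2 .$$

In any inner product space,
$$\|(1-t)g+tg'\|^2=(1-t)\|g\|^2+t\|g'\|^2-t(1-t)\|g'-g\|^2.$$
Since the loss term is convex, either objective $F$ therefore satisfies
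$$F\big((1-t)g+tg'\big)\le(1-t)F(g)+tF(g')-\lambda t(1-t)\|g'-g\|_K^2 \tag{1}$$
for all $g,g'\in H$ and $t\in[0,1]$.

## 3 Domain Adaptation: Learning Guarantees

We first bound the target loss of an arbitrary hypothesis. We then compare the hypotheses returned by an algorithm on the two samples.

### 3.1 Generalization bounds

Let $h_Q^*$ and $h_P^*$ minimize $\mathcal L_Q(\cdot,f_Q)$ and $\mathcal L_P(\cdot,f_P)$ over an arbitrary hypothesis set $H$. The original proof of the next bound uses one chain of inequalities for each term of the minimum. Selecting the distribution first merges the two.

**Theorem 1 (Mansour et al., 2009, Section 4.1).** *If $L$ satisfies the triangle inequality, then for every $h\in H$,*
$$\mathcal L_P(h,f_P)\le\mathcal L_P(h_P^*,f_P)+\mathcal L_Q(h,h_Q^*)+\mathrm{disc}_L(P,Q)+\min_{D\in\{P,Q\}}\mathcal L_D(h_Q^*,h_P^*).$$

**Proof.** Let $D\in\{P,Q\}$ attain the minimum. Alternating the triangle inequality and Definition 1 gives
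$$\begin{aligned}
\mathcal L_P(h,f_P)-\mathcal L_P(h_P^*,f_P)
&\le\mathcal L_P(h,h_P^*)\le\mathrm{disc}_L(P,D)+\mathcal L_D(h,h_P^*)\\
&\le\mathrm{disc}_L(P,D)+\mathcal L_D(h,h_Q^*)+\mathcal L_D(h_Q^*,h_P^*)\\
&\le\mathrm{disc}_L(P,D)+\mathrm{disc}_L(D,Q)+\mathcal L_Q(h,h_Q^*)+\mathcal L_D(h_Q^*,h_P^*).
\end{aligned}$$
One of the last two discrepancies is zero and the other is $\mathrm{disc}_L(P,Q)$. ∎

### 3.2 Guarantees for regularization-based algorithms

We now turn to the main theorem. Here too, we begin by selecting one of the two distributions.

**Theorem 2 (Mansour et al., 2009, Section 4.2).** *In the setting of Section 2.2, suppose that $L$ is $\sigma$-admissible, that $f_P\in H$, and that $f_Q=f_P$ on the support of $\widehat Q$. Let $h$ minimize $F_{\widehat Q}$ and $h'$ minimize $F_{\widehat P}$ over $H$. Then, for all $x\in X$ and $y\in Y$,*
$$\big|L(h'(x),y)-L(h(x),y)\big|\le\kappa\sigma\sqrt{\frac{\mathrm{disc}_L(\widehat P,\widehat Q)}{\lambda}}. \tag{2}$$

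**Proof.** Let $d=\mathrm{disc}_L(\widehat P,\widehat Q)$. The two objectives share their regularizer and their labeling function $f_P\in H$, so $|F_{\widehat Q}-F_{\widehat P}|\le d$ on $H$. This property, (1) and (2) are all symmetric in the two problems, so we may assume that $F_{\widehat P}(h')\le F_{\widehat Q}(h)$. Then
$$F_{\widehat Q}(h')\le F_{\widehat P}(h')+d\le F_{\widehat Q}(h)+d. \tag{3}$$
For $0<t<1$, the minimality of $h$, followed by (1) and (3), gives
$$F_{\widehat Q}(h)\le F_{\widehat Q}\big((1-t)h+th'\big)\le F_{\widehat Q}(h)+td-\lambda t(1-t)\|h'-h\|_K^2 .$$
Thus $\lambda(1-t)\|h'-h\|_K^2\le d$, and letting $t\to0$ yields $\|h'-h\|_K\le\sqrt{d/\lambda}$. By admissibility, the reproducing property and the Cauchy–Schwarz inequality, the left side of (2) is at most
$$\sigma\,\big|\langle h'-h,K(x,\cdot)\rangle_K\big|\le\sigma\kappa\sqrt{d/\lambda}.\qquad∎$$

For comparison, the proofs of Mansour et al. (2009) and Cortes et al. (2019), as well as the folklore variant, all pass through
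$$2\lambda\|h'-h\|_K^2\le\big[F_{\widehat Q}(h')-F_{\widehat P}(h')\big]+\big[F_{\widehat P}(h)-F_{\widehat Q}(h)\big]\le2d .$$
This uses the optimality of both minimizers, the convexity of both objectives, and the discrepancy at both points. The usual way to work with the convexity of only one objective is the chain
$$F_{\widehat Q}(h')\le F_{\widehat P}(h')+d\le F_{\widehat P}(h)+d\le F_{\widehat Q}(h)+2d, \tag{4}$$
but this loses a factor of $\sqrt2$ in (2). The table counts how often each argument invokes each fact.

| Argument | Optimality | Convexity | Discrepancy | Further tools | Constant in (2) |
|---|---|---|---|---|---|
| Mansour et al. (2009) | 2 | 2 | 2 | gradients, Bregman divergences | $1$ |
| Cortes et al. (2019) | 2 | 2 | 2 | subdifferential calculus | $1$ |
| Folklore variant | 2 | 2 | 2 | none | $1$ |
| Chain (4) | 2 | 1 | 2 | none | $\sqrt2$ |
| This paper, after ordering the minima | 1 | 1 | 1 | none | $1$ |

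The earlier proofs were already short, so the saving is small in absolute length. It costs nothing in strength, as the following observations show.

(i) *Generality.* The proof covers non-differentiable losses, such as the hinge loss, and minimizers on the boundary of a convex set $H$. Its bound on $\|h'-h\|_K$ holds for any two objectives that satisfy (1) and differ by at most $d$ at each of the two minimizers.

(ii) *A stronger inequality.* The slack in the second step of (3) is exactly $\gamma=|\min_HF_{\widehat Q}-\min_HF_{\widehat P}|$. Keeping it replaces $d$ by $d-\gamma$ in the rest of the proof. Hence
$$\lambda\|h'-h\|_K^2+\Big|\min_HF_{\widehat Q}-\min_HF_{\widehat P}\Big|\le\mathrm{disc}_L(\widehat P,\widehat Q).$$

(iii) *Tightness.* Let $X=\{-1,1\}$ and $K(x,x')=xx'$. Then $H$ consists of the maps $x\mapsto wx$, with norm $|w|$, and $\kappa=1$. Take $f_P=f_Q=0$, $\lambda=1/2$ and $L(u,y)=|u-y-1|$, so that $\sigma=1$. Let $\widehat P$ and $\widehat Q$ be the point masses at $1$ and $-1$. The target objective $|w-1|+w^2/2$ is minimized at $w=1$, and the source objective $|w+1|+w^2/2$ at $w=-1$. The discrepancy is $\sup_s\big||s-1|-|s+1|\big|=2$. At $x=1$ and $y=0$, both sides of (2) equal $2$.

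Mansour et al. (2009) also give two extensions for the square loss, in which the labeling functions may disagree or lie outside $H$. They are the cases $h_0=f_P$ and $h_0=h_P^*$ of the next statement, with the same constants. For completeness, Appendix A derives it from the argument above.

**Theorem 3.** *In the setting of Section 2.2, let $L$ be the square loss and let $f_P$ and $f_Q$ be arbitrary. Let $h$ minimize $F_{\widehat Q}$ and $h'$ minimize $F_{\widehat P}$ over $H$. For any $h_0\in H$, put*
$$\delta=\mathcal L_{\widehat Q}(h_0,f_Q)^{1/2}+\mathcal L_{\widehat P}(h_0,f_P)^{1/2}.$$
*Then, whenever $|h(x)|$, $|h'(x)|$ and $|y|$ are at most $M$,*
$$\big|L(h'(x),y)-L(h(x),y)\big|\le\frac{2\kappa M}{\lambda}\Big(\kappa\delta+\sqrt{\kappa^2\delta^2+4\lambda\,\mathrm{disc}_L(\widehat P,\widehat Q)}\Big).$$

## 4 Conclusion

The pointwise discrepancy guarantee follows from one convexity inequality, applied to the objective with the larger minimum. This argument treats smooth and non-smooth losses alike and attains the optimal constant. It also bounds the gap between the two optimal values together with the distance between the two solutions.

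## Appendix A. Proof of Theorem 3

Let $d=\mathrm{disc}_L(\widehat P,\widehat Q)$, $r=\|h'-h\|_K$ and $\bar h=(h+h')/2$. Expanding the square of $g-f_Q=(g-h_0)+(h_0-f_Q)$ shows that $F_{\widehat Q}(g)$ differs by a constant, independent of $g$, from
$$G_{\widehat Q}(g)=\lambda\|g\|_K^2+\mathcal L_{\widehat Q}(g,h_0)+2\,\mathbb E_{\widehat Q}\big[(g-\bar h)(h_0-f_Q)\big].$$
Define $G_{\widehat P}$ in the same way from $\widehat P$ and $f_P$. Additive constants affect neither (1) nor the minimizers. So $G_{\widehat Q}$ and $G_{\widehat P}$ satisfy (1) and are minimized by $h$ and $h'$ respectively.

For $g\in\{h,h'\}$ and every $x\in X$, the reproducing property gives
$$2\,|g(x)-\bar h(x)|=|h'(x)-h(x)|\le\kappa r.$$
By Definition 1 and the Cauchy–Schwarz inequality, for these two choices of $g$,
$$\big|G_{\widehat Q}(g)-G_{\widehat P}(g)\big|\le d+\kappa r\Big(\mathbb E_{\widehat Q}|h_0-f_Q|+\mathbb E_{\widehat P}|h_0-f_P|\Big)\le d+\kappa\delta r .$$

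The proof of Theorem 2 compares the objectives only at $h$ or $h'$. It therefore applies to $G_{\widehat Q}$ and $G_{\widehat P}$, with $d+\kappa\delta r$ in place of $d$, and gives $\lambda r^2\le d+\kappa\delta r$. Hence
$$r\le\frac{\kappa\delta+\sqrt{\kappa^2\delta^2+4\lambda d}}{2\lambda}.$$
The theorem follows, since
$$\big|(h'(x)-y)^2-(h(x)-y)^2\big|=|h'(x)+h(x)-2y|\,|h'(x)-h(x)|\le4M\kappa r.\qquad∎$$
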